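\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\dc}[1]{\mathcal{S}_+^{#1,(1)}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\Ball}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The first derivative relaxation of the positive semidefinite cone\\ and the Gauss map of a complete minimal hypersurface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saunderson described the first derivative relaxation of the positive semidefinite cone by a linear matrix inequality on traceless symmetric matrices. These matrices are the shape operators of minimal hypersurfaces, so the cone determines which functions of the unit normal are always subharmonic. We use this to prove a Bernstein theorem with a sharp dimension threshold. Let $D$ be a compact domain in the sphere $\Sph^n$ whose boundary has its shape operator in this cone. (For $n=3$ this means that $D$ is mean convex.) We show that a complete immersed minimal hypersurface in $\RR^{n+1}$ is a hyperplane if its unit normals, of both signs, lie in a compact subset of the interior of $D$. For $3\leq n\leq 6$ it is enough that they lie in $D$, provided that $D$ contains no great $2$-sphere (if $n=3$) or has strictly two-convex boundary (if $n\geq 4$). This stronger statement fails for every $n\geq 7$. We do not assume embeddedness, properness, stability, or any bound on volume growth.
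\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

\paragraph{The first derivative relaxation}
For a symmetric $m\times m$ matrix $X$, let $E_{m-1}(X)$ be the coefficient of $t$ in $\det(X+tI)$. The \emph{first derivative relaxation} of the positive semidefinite cone is
\[ \dc{m}=\{X:\ \textup{no root of $t\mapsto E_{m-1}(X-tI)$ is negative}\}.\]
For example, $\dc{1}=\RR$ and $\dc{2}=\{X:\tr(X)\geq 0\}$. Our starting point is the following description, due to Saunderson~\cite[Theorem 2]{saunderson}.

\begin{proposition}\label{prop:lmi}
$X\in\dc{m}$ if and only if $\tr(YXY)\geq 0$ for every symmetric $Y$ with $\tr(Y)=0$.
\end{proposition}

\paragraph{Minimal hypersurfaces and their normals}
A \emph{minimal hypersurface} is a connected $n$-manifold $M$, $n\geq 2$, with an immersion $\iota:M\to\RR^{n+1}$ of zero mean curvature. If $\nu$ is a unit normal, the shape operator $A=d\nu$ is a traceless symmetric operator on $\nu^\perp$. We write $|A|$ for its Frobenius norm and call $M$ \emph{flat} if $A\equiv 0$. A complete flat hypersurface is a hyperplane. We study the set
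\[ K(M)=\textup{the closure of $\{\pm\nu(y):y\in M\}$ in $\Sph^n$}.\]
Passing to a double cover does not change $K(M)$, so we always assume that $\nu$ is globally defined.

The Gauss map $\nu$ is harmonic~\cite{ruhvilms}. Hence for a smooth function $F$ on an open subset of $\Sph^n$,
\begin{equation}\label{eq:chain}
\nabla(F\circ\nu)=A\,\nabla F\qquad\textup{and}\qquad \Delta(F\circ\nu)=\tr(A\,\nabla^2F\,A).
\end{equation}
By the Cauchy--Kovalevskaya theorem, every traceless symmetric matrix is the shape operator of some germ of a minimal hypersurface. So Proposition~\ref{prop:lmi} has a geometric meaning: \emph{$F\circ\nu$ is subharmonic on every minimal hypersurface exactly when $\nabla^2F$ takes values in $\dc{n}$.}

\paragraph{Osserman's theorem}
Osserman~\cite{osserman} proved that the normals of a complete non-flat minimal surface in $\RR^3$ are dense in $\Sph^2$. Yau~\cite{yau} asked for versions of this theorem, and of its refinements, for hypersurfaces in $\RR^4$. Density fails there, since the normals of a product $\Sigma^2\times\RR$ lie in a great $2$-sphere. The problem is to decide which subsets of $\Sph^n$ are too small to hold the normals.

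\subsection{Main result: a Bernstein theorem for admissible domains}

Let $D\subset\Sph^n$ be a compact $n$-dimensional submanifold with smooth non-empty boundary $N$. Let $\nn$ be the inward unit normal of $N$ and $B=-d\nn$ its shape operator, so that $B$ is positive definite for a small ball. We call $D$ \emph{admissible} if $B\in\dc{n-1}$ at every point of $N$. We call $N$ \emph{strictly two-convex} if the two smallest eigenvalues of $B$ have positive sum at every point.

\begin{theorem}\label{thm:main}
Let $D\subset\Sph^n$ be admissible and let $M$ be a complete minimal hypersurface in $\RR^{n+1}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $K(M)$ lies in the interior of $D$, then $M$ is a hyperplane.
\item Suppose that $n=3$ and $D$ contains no great $2$-sphere, or that $4\leq n\leq 6$ and $N$ is strictly two-convex. If $K(M)\subseteq D$, then $M$ is a hyperplane.
\item For every $n\geq 7$ there is an admissible domain with strictly two-convex boundary whose interior contains all unit normals of a complete, embedded, non-flat minimal hypersurface.
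\end{enumerate}
\end{theorem}

Part (a) follows from a local statement, which holds in every dimension.

\begin{theorem}\label{thm:max}
Let $M$ be a complete non-flat minimal hypersurface in $\RR^{n+1}$. If $F$ is smooth near $\nu_0\in K(M)$ and $\nabla^2F(\nu_0)$ is in the interior of $\dc{n}$, then the restriction of $F$ to $K(M)$ does not have a local maximum at $\nu_0$.
\end{theorem}

We prove Theorem~\ref{thm:max} in Section~\ref{sec:max} and Theorem~\ref{thm:main} in Section~\ref{sec:main}. Some comments on the statements follow.
\begin{itemize}
\item Completeness is the only global hypothesis on $M$, as in Osserman's theorem. For $n=2$, part (a) says that the normal \emph{lines} of a complete non-flat minimal surface are dense.
\item For $n=3$, part (b) settles the problem for all mean convex domains. Such a domain contains $K(M)$ for some complete non-flat $M$ if and only if it contains a great $2$-sphere. In particular, the normal lines of such an $M$ cross every closed two-sided embedded minimal surface in $\RR P^3$ (Corollary~\ref{cor:cross}).
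\item Part (a) extends Moser's theorem on entire minimal graphs of bounded slope~\cite{moser}, which is the case of two antipodal caps. In part (b) the normals may approach the boundary. As in the classical Bernstein problem, the answer then depends on the dimension.
\item The determinant of the quadratic form in Proposition~\ref{prop:lmi} is a constant multiple of $q(X)E_{m-1}(X)$, where $q=\prod_{i<j}(\lambda_i+\lambda_j)$~\cite[Theorem 3]{saunderson}. For an admissible domain, strict two-convexity says that this multiplier does not vanish at $B$.
\end{itemize}

\subsection{Related work}

Proposition~\ref{prop:lmi} extends Sanyal's description of the diagonal matrices in $\dc{m}$~\cite{sanyal}. Kummer~\cite{kummer} showed that the higher derivative relaxations are also spectrahedral. Non-convex subharmonic functions of a harmonic gradient go back to Stein and Weiss~\cite{steinweiss}. Mooney~\cite{mooney} used slightly non-convex functions of the gradient as subsolutions in regularity theory.

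Solomon~\cite{solomon} proved that an area-minimizing hypersurface with vanishing first Betti number is flat if its normals omit a neighborhood of a great $\Sph^{n-2}$. Jost, Xin, and Yang~\cite{jxy} used convex functions to treat Gauss maps that omit a neighborhood of a half-equator, assuming a volume growth condition and a Poincar\'e inequality. Ding~\cite{ding} removed the Poincar\'e inequality for embedded hypersurfaces with Euclidean volume growth. Chodosh and Li~\cite{chodoshli} proved that complete two-sided stable minimal hypersurfaces in $\RR^4$ are flat, which covers Gauss maps with values in an open hemisphere. The last three results concern the oriented normal, so they are not special cases of Theorem~\ref{thm:main}.

Our proofs borrow several ideas. The dimension threshold comes from Simons' computation for cones~\cite{simons}. The area estimate in Section~\ref{sec:flat} adapts an argument of White~\cite{white}. The case $n=3$ of Lemma~\ref{lem:boundary} is close to work on hypersurfaces with zero Gauss--Kronecker curvature~\cite{hsv}. The base points in Section~\ref{sec:b} are modeled on P\'olya peaks from value distribution theory. The hypersurfaces in part (c) belong to a well-known family with rotational symmetry~\cite{bdg,hardtsimon}, and we only need to locate their normals.

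\section{Proof of Theorem~\ref{thm:max}}\label{sec:max}

A local maximum of $F$ gives a bounded subharmonic function on $M$. This is not yet a contradiction, because its supremum may be approached only at infinity. We rescale around well-chosen points near the supremum and obtain a flat limit with a small singular set. We then show that one of the singularities is removable.

\subsection{Linear algebra}

\begin{lemma}\label{lem:alg}
Let $m\geq 2$, and let $X$ be a symmetric $m\times m$ matrix with eigenvalues $\lambda_1,\ldots,\lambda_m$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $X$ is in the interior of $\dc{m}$ if and only if $\tr(YXY)>0$ for all traceless symmetric $Y\neq0$. In this case $\lambda_i+\lambda_j>0$ for $i\neq j$, so $X$ is positive definite on a hyperplane.
\item If $e$ is a unit vector and the compression of $X$ to $e^\perp$ is in the interior of $\dc{m-1}$, then $X+t\,ee^T$ is in the interior of $\dc{m}$ for large $t$.
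\item Suppose $X\in\dc{m}$ and $\tr(YXY)=0$ for some traceless symmetric $Y\neq 0$. If $m=2$, then $\tr(X)=0$. If $\lambda_i+\lambda_j>0$ for all $i\neq j$, then $XY$ is a non-zero multiple of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The equivalence in (i) follows from Proposition~\ref{prop:lmi}, because the form is positive definite when $X=I$. In an eigenbasis, $Y=e_ie_j^T+e_je_i^T$ gives $\tr(YXY)=\lambda_i+\lambda_j$.

In (ii) the form is $\tr(YXY)+t|Ye|^2$. Its first term is positive when $Y\neq 0$ and $Ye=0$. The claim follows by compactness of the unit sphere.

For (iii) with $m=2$, note that $Y^2$ is a positive multiple of $I$. In general, $Y$ is in the kernel of a positive semidefinite form, so $XY+YX=2cI$ for some $c$. If all sums $\lambda_i+\lambda_j$ with $i\neq j$ are positive, then $Y$ is diagonal in an eigenbasis of $X$, and $XY=cI$. At most one $\lambda_i$ is zero. So $c=0$ would force $Y$ to have rank one, which is impossible for a traceless symmetric matrix.
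\end{proof}

\subsection{Rescaled limits}\label{sec:limits}

Let $M$ be complete and non-flat, with intrinsic distance $d$. Define
\[ \rho(y)=\min_{y'\in M}\big(d(y,y')+|A(y')|^{-1}\big).\]
The minimum exists by completeness. The function $\rho$ is positive and $1$-Lipschitz, and $|A|\leq 1/\rho$. Interior estimates give $|\nabla A|\leq C/\rho^2$. We use four standard facts.

\paragraph{Compactness}
Given points $y_j\in M$, put $\iota_j=(\iota-\iota(y_j))/\rho(y_j)$, and let $\rho_j$, $d_j$, $A_j$ be the rescaled quantities. Balls of radius $\rho/10$ are graphs with uniform estimates. Patching limits of these graphs gives, along a subsequence, a minimal hypersurface $\pi:U\to\RR^{n+1}$ with a base point $o$. It also gives embeddings $\phi_j$ of an exhausting sequence of open subsets of $U$ into $M$, with $\phi_j(o)=y_j$, such that
\begin{itemize}
\item $\iota_j\circ\phi_j\to\pi$ smoothly on compact sets, and the normals converge;
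\item $\rho_j\circ\phi_j$ converges locally uniformly to a positive $1$-Lipschitz function, again denoted $\rho$;
\item for $y\in U$ and $r<\rho(y)$, the closed ball of radius $r$ about $y$ is compact.
\end{itemize}
We call $U$ a \emph{limit at} $(y_j)$. It need not be complete. The bounds on $|A|$ and $|\nabla A|$ hold on $U$.

\paragraph{Limits of differential inequalities}
The \emph{upper limit} of functions $f_j$ on $M$ is the upper semicontinuous function on $U$ given by
\[ f(y)=\sup\{\limsup f_j(\phi_j(x_j)):x_j\to y\}.\]
The lower limit is defined similarly. Suppose a smooth function $\psi$ touches $f$ from above at a point where $f$ is finite. After making the contact strict, a subsequence of the functions $f_j\circ\phi_j-\psi$ has local maxima converging to that point, with values tending to zero. So differential inequalities pass to the limit in the viscosity sense~\cite[Section 6]{cil}. On a flat $U$, a viscosity subsolution of $\Delta f=0$ is subharmonic in the usual sense, or identically $-\infty$.

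\paragraph{Allard's theorem~\cite{allard}}
Let $\Ball_t\subset\RR^{n+1}$ be the open ball of radius $t$ about $0$, and let $\omega_n$ be the volume of the unit ball in $\RR^n$. There are $\eps_n,C_n>0$ with the following property. If a minimal hypersurface, possibly disconnected, is properly immersed in $\Ball_t$ with area at most $(1+\eps_n)\omega_nt^n$, then $|A|\leq C_n/t$ at its points in $\Ball_{\eps_nt}$.

\paragraph{Point picking}
Suppose that minimal hypersurfaces $M_j$ contain compact intrinsic balls with centers $y_j$ and radii $R_j$, and that $R_j|A(y_j)|\to\infty$. Rescale at maximum points of $|A|\,(R_j-d(y_j,\cdot))$. A subsequence converges to a complete non-flat minimal hypersurface with $|A|\leq 1$, whose normals are limits of normals of the $M_j$.

\subsection{Excluding flat limits}\label{sec:flat}

Call $\nu_0\in K(M)$ \emph{accessible} if there is a hyperplane $W\subset\nu_0^\perp$ such that no great circle through $\nu_0$ tangent to $W$ is contained in $K(M)$. The next result is the main step in both theorems.

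\begin{proposition}\label{prop:flat}
Let $U$ be a limit on which $\nu\equiv\nu_0$, where $\nu_0$ is accessible. Then $U$ carries no subharmonic function $f\not\equiv-\infty$ with $f\leq\log\rho$.
\end{proposition}

Throughout this subsection we assume that such an $f$ exists. Identify $\nu_0^\perp$ with $\RR^n$. Then $\pi:U\to\RR^n$ is a local isometry, possibly with infinitely many sheets. Through each $y\in U$ it has a section over the open ball of radius $\rho(y)$ about $\pi(y)$. We write $y+v$ for the endpoint of the lift of the segment from $\pi(y)$ to $\pi(y)+v$, when this lift exists.

\begin{lemma}\label{lem:descent}
Each point $y$ of a flat limit has a \emph{descent direction}, that is, a unit vector $\xi$ with $\rho(y+t\xi)=\rho(y)-t$ for $0\leq t<\rho(y)$. For any such $\xi$, and $|v|<\rho(y)$,
\begin{equation}\label{eq:descent}
\rho(y+v)\leq|v-\rho(y)\xi|.
\end{equation}
\end{lemma}

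\begin{proof}
Let $y_j'$ attain the minimum that defines $\rho_j(\phi_j(y))$. Then $\rho_j$ decreases at unit rate along a shortest geodesic from $\phi_j(y)$ to $y_j'$. The numbers $|A_j(y_j')|$ are bounded away from zero, while $A_j\to 0$ on compact subsets of $U$. So the lengths of these geodesics tend to $\rho(y)$, and a subsequence converges to the required segment. Inequality~\eqref{eq:descent} holds because $\rho$ is $1$-Lipschitz on the lifted ball and tends to zero along this segment.
\end{proof}

The function $f$ is used only through the following lemma.

\begin{lemma}\label{lem:dense}
If $O\subset\RR^n$ is bounded, open, and connected, and $U'$ is a component of $\pi^{-1}(O)$, then $\pi(U')$ has full measure in $O$.
\end{lemma}

\begin{proof}
If $\rho$ exceeds the diameter of $O$ somewhere on $U'$, then $\pi(U')=O$. Otherwise $f$ is bounded above on $U'$. For $k\geq 1$ and $x\in O$ put
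\[ g_k(x)=\sup\big(\{-k\}\cup\{f(y):y\in U',\ \pi(y)=x\}\big).\]
Consider a ball in $O$ of diameter less than $e^{-k}$. A point $y\in U'$ above this ball with $f(y)>-k$ has $\rho(y)>e^{-k}$, so it lies on a section over the whole ball. Thus $g_k$ is locally the supremum of a family of subharmonic functions with a common upper bound. By Cartan's theorem, its upper semicontinuous regularization $g_k^*$ is subharmonic and equals $g_k$ almost everywhere.

The decreasing limit of the $g_k^*$ is not identically $-\infty$, because $f$ is finite almost everywhere. It is therefore subharmonic, and so finite almost everywhere. But it equals $-\infty$ at almost every point of $O\setminus\pi(U')$.
\end{proof}

\begin{lemma}\label{lem:direction}
For every unit vector $e\in\RR^n$ and every $c>0$, some point of $U$ has a descent direction $\xi$ with $|\langle\xi,e\rangle|<c$.
\end{lemma}

\begin{proof}
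Suppose not. Let $T_\pm(y)$ be the supremum of the $t>0$ for which $y\pm te$ exists. These functions are lower semicontinuous, and $T_\pm\geq\rho$. We claim that
\begin{equation}\label{eq:exit}
\min\{T_+(y),T_-(y)\}\leq\rho(y)/c\quad\textup{for all $y\in U$}.
\end{equation}
If this fails at $y$, choose $\ell<\min\{T_+(y),T_-(y)\}$ and $c'<c$ with $c'\ell>\rho(y)$. The function $t\mapsto\rho(y+te)+c'|t|$ has an interior minimum $t_0$ on $[-\ell,\ell]$. Let $\xi$ be a descent direction at $y'=y+t_0e$. By~\eqref{eq:descent}, for small $t$ of either sign,
\[ \rho(y')-c'|t|\leq\rho(y'+te)\leq\rho(y')-t\langle\xi,e\rangle+O(t^2).\]
Hence $|\langle\xi,e\rangle|\leq c'$, contrary to assumption. This proves~\eqref{eq:exit}.

Replacing $e$ by $-e$ if necessary, some point has $T_+<\infty$. Moving along its line towards the end, we find $y$ and $\ell$ with $T_-(y)>\ell>\rho(y)/c$. Both inequalities persist on a small open $(n-1)$-disc $Q$ through $y$ orthogonal to $e$. By~\eqref{eq:exit}, $T_+<\ell$ on $Q$.

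Next we check that $T_+$ is continuous on $Q$. Given $y'\in Q$ and $0<\eps<\ell$, choose $0<t<T_+(y')$ with $\rho(y'+te)<c\eps$. The same inequality holds for all $y''\in Q$ near $y'$. Applying~\eqref{eq:exit} at $y''+te$ gives $T_+(y'')<t+\eps$. So $T_+$ is upper semicontinuous as well.

Put $O=\pi(Q)+(0,2\ell)e$ and $U'=\{y'+te:y'\in Q,\ 0<t<T_+(y')\}$. The set $U'$ is open and connected. It is closed in $\pi^{-1}(O)$, because $T_+$ is continuous and $\rho(y'+te)\leq T_+(y')-t$. So it is a component of $\pi^{-1}(O)$. Its image misses at least half of $O$, contradicting Lemma~\ref{lem:dense}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Consider the unit vectors $\xi\in\RR^n$ for which the great circle through $\nu_0$ and $\xi$ is not contained in $K(M)$. They form an open set containing the unit sphere of $W$. By Lemma~\ref{lem:direction}, with $e$ orthogonal to $W$, one of them is a descent direction $\xi$ at some point $y$. Applying one translation and dilation to all the immersions, we may assume that $\pi(y)=-\xi$ and $\rho(y)=1$. Let $U_0\subset U$ be the lift through $y$ of the open unit ball about $-\xi$.

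The set $K(M)$ is symmetric and contains $\pm\nu_0$. So there is a vector $a=\xi+\lambda\nu_0$ with $\pm a/|a|\notin K(M)$. Put
\[ \Psi(x)=\langle a,x\rangle+|x|^2\qquad(x\in\RR^{n+1}).\]
We regard functions on $\RR^{n+1}$ as functions on $M$ by composing with $\iota_j$. By the choice of $a$, there are $R,\kappa>0$, independent of $j$, such that the gradient of $\Psi$ along $M$ satisfies
\begin{equation}\label{eq:transverse}
|\nabla\Psi|\geq\kappa\quad\textup{on $\iota_j^{-1}(\Ball_R)$}.
\end{equation}
Fix $0<r<1$ with $r+(|a|+2)r/\kappa<R$. Let $b\in U_0$ be the point above $-r\xi/2$, and let $\Sigma_j$ be the component of $\iota_j^{-1}(\Ball_r)$ that contains $\phi_j(b)$. Choose $\Lambda$ with $2\Lambda\kappa^2\geq 8n+1$, then $0<r'<r$ with $\Lambda|\Psi|\leq 1$ on $\Ball_{r'}$, and put $\eta=(r')^2/16$. Note that $\Psi(-r\xi/2)<-\eta$.

\medskip\noindent\emph{Step 1: $\Sigma_j$ is properly immersed in $\Ball_r$.}
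The set $\{\Psi\leq-\eta\}\cap\RR^n$ is a closed ball inside $\pi(U_0)$. Fix a slightly larger closed ball in $U_0$, and let $Z_j$ be the part of its image under $\phi_j$ on which $\Psi\leq-\eta$. For large $j$, the set $Z_j$ is compact, contains $\phi_j(b)$, and is relatively open in $\{\Psi\leq-\eta\}\subset M$.

Move each point of $\Sigma_j$ along the vector field $\pm\nabla\Psi/|\nabla\Psi|^2$ until it reaches the level $\Psi=-\eta$. By~\eqref{eq:transverse}, the paths have length at most $(|a|+2)r/\kappa$ and stay above $\Ball_R$. They exist because $M$ is complete. Their endpoints define a continuous map $\Theta:\Sigma_j\to\{\Psi=-\eta\}$.

A path that starts in $\{\Psi\leq-\eta\}$ stays in that set, so it starts in $Z_j$ if and only if it ends in $Z_j$. In particular $\Theta(\phi_j(b))\in Z_j$. Since $\Sigma_j$ is connected, $\Theta(\Sigma_j)\subseteq Z_j$. It follows that
\begin{equation}\label{eq:onesheet}
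\Sigma_j\cap\{\Psi\leq-\eta\}\subseteq Z_j.
\end{equation}
It also follows that $\Sigma_j$ is within bounded intrinsic distance of $Z_j$. So $\Sigma_j$ has compact closure in $M$, and is properly immersed in $\Ball_r$.

\medskip\noindent\emph{Step 2: a test function.}
Let $\psi=-\Psi+\Lambda\Psi^2-|x|^2$. On a minimal hypersurface $\Delta\Psi=\Delta|x|^2=2n$. So above $\Ball_{r'}$,
\[ \Delta\psi=-4n+2\Lambda|\nabla\Psi|^2+4n\Lambda\Psi\geq 1.\]
On $\Ball_{r'}\cap\{\Psi>-\eta\}$ we have $\psi+\eta\leq3\eta-|x|^2$, which is negative when $|x|\geq r'/2$. Let $\chi$ be a cutoff function with compact support in $\Ball_{r'}$ that equals $1$ on $\Ball_{r'/2}$. Put $\zeta=\chi\cdot\max\{\psi+\eta,0\}^3$. Then $\Delta\zeta\geq0$ on $M$ wherever $\Psi>-\eta$. Moreover there are $t,c>0$, independent of $j$, such that $\Delta\zeta\geq c$ above $\Ball_t$.

\medskip\noindent\emph{Step 3: the area of $\Sigma_j$ near the origin.}
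Let $U'$ be the component of $\pi^{-1}(\Ball_r)$ containing $b$, and let $\eps>0$. There is an open set $V$ with compact closure in $U'$ such that
\begin{itemize}
\item $\pi$ is injective on $V$, and $(\Ball_r\cap\RR^n)\setminus\pi(V)$ has measure less than $\eps$;
\item $V$ contains the points of $U_0$ above $\{\Psi\leq-\eta/2\}\cap\overline{\Ball}_{r'}$.
\end{itemize}
To construct $V$, start with a small convex neighborhood in $U_0$ of the last set. Then add lifts of finitely many disjoint small balls, using Lemma~\ref{lem:dense} and Vitali's covering theorem.

For large $j$, the set $V_j=\phi_j(V)$ lies in $\Sigma_j$. By~\eqref{eq:onesheet}, it contains every point of $\Sigma_j$ in the support of $\zeta$ at which $\Psi\leq-\eta$. So $\Delta\zeta\geq0$ on $\Sigma_j\setminus V_j$. By Step 1, $\int_{\Sigma_j}\Delta\zeta=0$. Therefore
\[ c\cdot\textup{area}\big((\Sigma_j\setminus V_j)\cap\iota_j^{-1}(\Ball_t)\big)\leq-\int_{V_j}\Delta\zeta\ \longrightarrow\ -\int_{\pi(V)}\Delta_{\RR^n}\zeta\leq C\eps.\]
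The last inequality holds, with $C$ independent of $\eps$, because $\int_{\RR^n}\Delta_{\RR^n}\zeta=0$. The part of $V_j$ above $\Ball_t$ has area at most $\omega_nt^n+o(1)$. Since $\eps$ is arbitrary,
\[ \limsup_{j\to\infty}\ \textup{area}\big(\Sigma_j\cap\iota_j^{-1}(\Ball_t)\big)\leq\omega_nt^n.\]
By Allard's theorem, $|A_j|$ is uniformly bounded on the part of $\Sigma_j$ above a fixed ball about $0$. Hence $\rho_j$ is bounded away from zero on the part of $\Sigma_j$ above a smaller ball. This contradicts the fact that $\rho(y+t'\xi)\to0$ as $t'\to1$.
\end{proof}

\subsection{Choosing the base points}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Suppose that $\nu_0$ is a local maximum. By Lemma~\ref{lem:alg}(i), $\nabla^2F(\nu_0)$ is positive definite on a hyperplane $W$. On a great circle tangent to $W$, the function $F$ cannot have a local maximum at $\nu_0$. So $\nu_0$ is accessible.

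Changing the sign of $\nu$, we may assume that $\nu_0$ is in the closure of $\nu(M)$. Subtract from $F$ a constant and a small multiple of $|\cdot-\nu_0|^2$. Then there is a closed ball $Q\subset\Sph^n$ about $\nu_0$ on which $\nabla^2F\in\dc{n}$, with $F<0=F(\nu_0)$ on $(K(M)\cap Q)\setminus\{\nu_0\}$. Choose $\delta>0$ with $F<-\delta$ on $K(M)\cap\partial Q$. Define $w=\max\{F\circ\nu,-\delta\}$ on $\nu^{-1}(Q)$, and $w=-\delta$ elsewhere. By~\eqref{eq:chain} and Proposition~\ref{prop:lmi}, $w$ is a continuous subharmonic function on $M$ with supremum $0$.

Fix $y_*\in M$. For $j\geq2$ put $\alpha=1/j$, and let $y_j$ maximize
\[ w-\alpha\rho^\alpha-j^{-j-3}\,d(y_*,\cdot).\]
A maximum exists by completeness. Comparison with any fixed point shows that the maximum values tend to $0$. So $w(y_j)\to0$, and $\rho(y_j)\leq j^j$ for large $j$.

Let $U$ be a limit at $(y_j)$. The functions $w\circ\phi_j$ converge locally uniformly to a non-positive subharmonic function that vanishes at $o$. It vanishes identically, so $\nu\equiv\nu_0$ on $U$. The functions
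\[ f_j=\frac{w-w(y_j)}{\alpha^2\rho(y_j)^\alpha}\]
are subharmonic and vanish at $y_j$. By the choice of $y_j$, for large $j$ they satisfy
\[ f_j\leq\frac{\rho_j^\alpha-1}{\alpha}+\frac{d_j(y_j,\cdot)}{j}.\]
Their upper limit $f$ is subharmonic, with $f(o)\geq0$ and $f\leq\log\rho$. This contradicts Proposition~\ref{prop:flat}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Let $s$ be the distance to $N$, as a function on $D$. If a hypersurface of $\Sph^n$ has principal curvatures $\tan\theta_i$, with $|\theta_i|<\pi/2$, then its inward parallel hypersurface at distance $t$ has principal curvatures $\tan(\theta_i+t)$, as long as all $\theta_i+t<\pi/2$.

\subsection{Proof of part (a)}

Suppose that $M$ is not flat. Let $\nu_0\in K(M)$ minimize $s$, and put $s_0=s(\nu_0)>0$. Let $x\in N$ be a nearest point to $\nu_0$, and let $\tan\theta_i$ be the principal curvatures of $N$ at $x$. The ball of radius $s_0$ about $\nu_0$ lies in $D$, so $\theta_i+s_0\leq\pi/2$.

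For small $\eps\in(0,s_0)$, take a piece of hypersurface tangent to $N$ at $x$ and disjoint from the interior of $D$, with principal curvatures $\tan(\theta_i-\eps)$ at $x$. Its normal exponential map is a local diffeomorphism at $(x,s_0)$. The normal coordinate is then a smooth function $\tilde s$ near $\nu_0$, with $\tilde s\geq s$ and $\tilde s(\nu_0)=s_0$.

So $u=s_0-\tilde s$ is non-positive on $K(M)$ near $\nu_0$. The compression of $\nabla^2u(\nu_0)$ to $(\nabla u)^\perp$ has eigenvalues $\tan(\theta_i+s_0-\eps)>\tan\theta_i$. Hence it lies in the interior of $\dc{n-1}$. By Lemma~\ref{lem:alg}(ii), the function $F=u+tu^2$ contradicts Theorem~\ref{thm:max} when $t$ is large. \qed

\subsection{The distance to the boundary}

On a thin collar of $N$, put $\nn=\nabla s$ and let $P$ be the orthogonal projection of the tangent space of $\Sph^n$ onto $\nn^\perp$. Extend $B$ to the collar by parallel transport along normal geodesics, with $B\nn=0$. On a minimal hypersurface with normals in $D$, we use the same letters for the compositions of $s$, $\nn$, $P$, and $B$ with $\nu$. Thus $\nn$ becomes a unit tangent vector field. Define
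\[ \mu=-\frac{\tr(BA)}{n-1}\qquad\textup{and}\qquad L=\Delta+2\mu\,\partial_\nn+|A|^2+|BA|^2.\]

\begin{lemma}\label{lem:s}
There is a constant $C$, depending only on $D$, such that wherever $\nu$ is in the collar,
\begin{equation}\label{eq:s}
Ls\leq C\big(|\nabla s|^2+s^2|A|^2\big).
\end{equation}
In particular, if $s$ vanishes at one point of the hypersurface, then it vanishes identically.
\end{lemma}

\begin{proof}
On the collar, $-\nabla^2s\succeq B+s(P+B^2)-Cs^2P$. On the hypersurface, \eqref{eq:chain} gives $\nabla s=A\nn$. Hence $|PA|^2=|A|^2-|\nabla s|^2$, and
\[ -\Delta s\geq\tr(ABA)+s\big(|A|^2+|BA|^2\big)-s|\nabla s|^2-Cs^2|A|^2.\]
Since $\partial_\nn s=\langle A\nn,\nn\rangle$, the operator $Y=PAP+\frac{\partial_\nn s}{n-1}P$ is traceless on $\nn^\perp$. By Proposition~\ref{prop:lmi},
\[ 0\leq\tr(YBY)=\tr(ABA)-\langle B\nabla s,\nabla s\rangle-2\mu\,\partial_\nn s+\frac{(\partial_\nn s)^2}{(n-1)^2}\tr(B).\]
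Combining the two inequalities gives~\eqref{eq:s}. This is a linear inequality for $s\geq0$ with locally bounded coefficients, so the last claim follows from the strong maximum principle.
\end{proof}

\subsection{Hypersurfaces with normals in the boundary}

In this subsection and the next, $n$ and $D$ satisfy the hypotheses of part (b). If all normals of a hypersurface lie in $N$, then $A$ is in the kernel of the quadratic form of Proposition~\ref{prop:lmi}, taken at $X=B$. This is restrictive enough to produce subsolutions of $L$ of every positive degree of homogeneity.

\begin{lemma}\label{lem:boundary}
Let $U$ be a non-flat minimal hypersurface, not necessarily complete, with $\nu(U)\subseteq N$. There is a function $z\geq0$ on $U$, not identically zero and with $z^2$ smooth, such that the following hold on $\{z>0\}$, with positive constants $c,C$.
\begin{enumerate}[label=\textup{(\roman*)}]
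\item $z\leq C|A|$ and $|\nabla z|\leq C(|\nabla A|+|A|^2)$.
\item $\Delta\log z+C|\nabla\log z|^2\geq cz^2$.
\item Put $\Phi=z^p$ if $0<p\leq1$, and $\Phi=|A|z^{p-1}$ if $p>1$. Then $L\Phi\geq c_pz^2\Phi$ for some $c_p>0$.
\end{enumerate}
Consequently $U$ cannot be complete with $|A|$ bounded.
\end{lemma}

\begin{proof}
Applying~\eqref{eq:chain} to $s\equiv0$ gives $A\nn=0$ and $\tr(ABA)=0$. As a map from $U$ to $\RR^{n+1}$, the field $\nn$ has derivative $d\nn=-BA$. In each case below, (i) is immediate from the definition of $z$.

\medskip\noindent\emph{The case $4\leq n\leq6$.}
Put $z=|BA|$. By Lemma~\ref{lem:alg}(iii), where $A\neq0$ we have $d\nn=\mu P$ with $\mu\neq0$. Let $\pi$ be the immersion and $\vartheta=\langle\nn,d\pi\rangle$. Then $P=d\pi-\nn\vartheta$ as a vector-valued $1$-form, and $d\vartheta=0$ because $d\nn$ is symmetric. Hence
\[ 0=d(\mu P)=(d\mu+\mu^2\vartheta)\wedge P.\]
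Since $P$ has rank at least two, $d(1/\mu)=\vartheta$. It follows that $\pi-\nn/\mu$ is locally constant. So $U$ is locally a cone. If $r$ is the distance to its vertex, then $\mu\,\partial_\nn=r^{-1}\partial_r$ and $z^2=(n-1)/r^2$. Claim (ii) follows from $\Delta\log z=-(n-2)/r^2$ and $|\nabla\log z|^2=1/r^2$.

For $p\leq1$, direct computation gives
\[ L\Phi/\Phi=(p-1)(p-n+1)r^{-2}+|A|^2\geq|A|^2.\]
For $p>1$, $\Phi$ is a constant multiple of $r^{-p}a$, where $a=r|A|$ is the norm of the shape operator of the link of the cone. On the link, Simons' inequality~\cite{simons} reads $\Delta a\geq(n-1)a-a^3$. Therefore
\begin{equation}\label{eq:critical}
L\Phi/\Phi\geq\big(p^2-np+2(n-1)\big)r^{-2}.
\end{equation}
The discriminant $n^2-8(n-1)$ is negative because $n\leq6$. This proves (iii).

\medskip\noindent\emph{The case $n=3$.}
Where $A\neq0$, Lemma~\ref{lem:alg}(iii) gives $\tr(B)=0$. A product of two traceless symmetric $2\times2$ matrices is a multiple of a rotation. So $d\nn=\mu P+\tau J$ for some function $\tau$, where $J$ is a rotation of $\nn^\perp$ by a right angle.

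Differentiating $A\nn=0$ and using the Codazzi equation gives $\nabla_\nn A=-A(\mu P+\tau J)$. In particular $\partial_\nn\log|A|=-\mu$. Consider the symmetric traceless tensor $\nabla A$ in an orthonormal frame with $e_3=\nn$. Its components with at least two indices equal to $3$ vanish. Those with exactly one such index contribute $3(\mu^2+\tau^2)|A|^2$ to $|\nabla A|^2$. The rest form a symmetric traceless tensor in two variables, and contribute $2|P\nabla|A||^2$. Simons' identity $\frac12\Delta|A|^2=|\nabla A|^2-|A|^4$ now gives
\begin{equation}\label{eq:logA}
\Delta\log|A|=\frac{|\nabla A|^2-2|\nabla|A||^2}{|A|^2}-|A|^2=\mu^2+3\tau^2-|A|^2.
\end{equation}

Suppose first that $BA\not\equiv0$, and put $z=|BA|$. Then $z^2=2(\mu^2+\tau^2)=\frac12|A|^2|B|^2$. Where $z>0$, the map $\nu$ is a submersion onto an open part of $N$. That part is minimal, so on it Simons' identity reads $\Delta_N\log|B|=2-|B|^2$. Since $A^2=\frac12|A|^2P$, equation~\eqref{eq:chain} gives $\Delta(h\circ\nu)=\frac12|A|^2\Delta_Nh$ for functions $h$ on $N$. Together with~\eqref{eq:logA}, this yields
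\[ \Delta\log z=\tau^2-\mu^2\qquad\textup{and}\qquad\partial_\nn\log z=-\mu.\]
Claim (ii) follows with $C=2$. For (iii), we use $\Delta\Phi/\Phi\geq\Delta\log\Phi+(\partial_\nn\log\Phi)^2$ and $\partial_\nn\log\Phi=-p\mu$ to obtain
\[ L\Phi/\Phi\geq\begin{cases}(p-1)(p-2)\mu^2+(p+2)\tau^2+|A|^2&\textup{if $p\leq1$},\\ (p^2-3p+4)\mu^2+(p+4)\tau^2&\textup{if $p>1$}.\end{cases}\]
Each expression is at least a positive multiple of $z^2$.

Suppose instead that $BA\equiv0$. Then $\nn$ is a constant vector, $\mu=\tau=0$, and $\nu$ takes values in the great $2$-sphere orthogonal to $\nn$. This sphere has a point $x_0\notin D$. On it, the function $h(x)=-4\log(1-\langle x,x_0\rangle)$ has Laplacian $4$ away from $x_0$. Put $z=|A|e^{h\circ\nu}$. By~\eqref{eq:chain} and~\eqref{eq:logA}, $\Delta\log z=|A|^2$, which gives (ii). Also $L\Phi/\Phi$ is at least $(p+1)|A|^2$ if $p\leq1$, and at least $(p-1)|A|^2$ if $p>1$. This gives (iii).

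\medskip
Finally, suppose that $U$ is complete with $|A|$ bounded. The Omori--Yau principle~\cite{omori}, applied to $z^2$, gives a sequence along which $z\to\sup z>0$, $|\nabla\log z|\to0$, and $\limsup\Delta\log z\leq0$. This contradicts (ii).
\end{proof}

\subsection{Proof of part (b)}\label{sec:b}

Suppose that $M$ is not flat. By point picking we may assume that $|A|\leq1$, so that $\rho\geq1$. Lemmas~\ref{lem:s} and~\ref{lem:boundary} show that $s>0$ on $M$. By part (a), we may choose the sign of $\nu$ so that $\inf s=0$. We will show that $s$ can decay at no rate at all as a function of $\rho$.

\paragraph{Limits of the normalized distance}
Let $(y_j)$ be any sequence with $s(y_j)\to0$, and let $U$ be a limit at $(y_j)$. By Lemma~\ref{lem:s}, $\nu(U)\subseteq N$. Let $\sigma:U\to[0,\infty]$ be the lower limit of the functions $\sigma_j=s/s(y_j)$. Then $\sigma(o)\leq1$. After dividing~\eqref{eq:s} by $s(y_j)$, its right side becomes $Cs(y_j)(|\nabla\sigma_j|^2+\sigma_j^2|A_j|^2)$. Hence
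\begin{equation}\label{eq:super}
L\psi\leq0\quad\textup{at any point where a smooth function $\psi$ touches $\sigma$ from below.}
\end{equation}
In particular, $\sigma$ is a viscosity supersolution of $\Delta+2\mu\partial_\nn$.

The function $\sigma$ is finite on a dense set. Indeed, suppose that $\sigma=\infty$ near a point $x$, and take a relatively compact normal ball of radius $R$ about $x$. For large $\lambda$, Hopf's barrier $e^{-\lambda d(x,\cdot)^2}-e^{-\lambda R^2}$ is a strict subsolution in this ball outside a small neighborhood of $x$. So $\sigma$ dominates all its multiples, and is infinite on the whole ball. By connectedness $\sigma\equiv\infty$, which is false.

\paragraph{The decay is at most polynomial}
We claim that there is $C\geq2$ with the following property. If $s(y)<1/C$, then some $y'\in M$ has $\rho(y')\leq\rho(y)/2$ and $s(y')\leq Cs(y)$.

Otherwise we obtain a limit $U$ on which $\sigma=\infty$ throughout the open set $\{\rho<1/2\}$. This set must then be empty. So $U$ is complete with $|A|$ bounded, and it is flat by Lemma~\ref{lem:boundary}. But a flat limit has $\inf\rho=0$ by Lemma~\ref{lem:descent}. This proves the claim.

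Iterating the claim and using $\rho\geq1$, we see that $s(y)<C^{-k}$ implies $\rho(y)\geq2^k$. So the exponent
\[ p=\inf\{\gamma\geq0:\textstyle\inf_Ms\rho^\gamma>0\}\]
is finite.

\paragraph{Choosing the base points}
We now find points $y_j$ with $s(y_j)\to0$ such that
\begin{equation}\label{eq:peak}
\sigma\geq\rho^{-p}\quad\textup{on $U$}.
\end{equation}

If $p=0$, put $\gamma_j=1/j$ and choose $y_j$ at which $s\rho^{\gamma_j}$ is at most $1+\gamma_j^2$ times its infimum. These infima tend to zero, so $s(y_j)\to0$. We have $\sigma_j\geq\rho_j^{-\gamma_j}/(1+\gamma_j^2)$, which gives~\eqref{eq:peak}.

If $p>0$, put $\gamma_j=p$, $t=\log\rho$, and $g=-\log s-pt$. Let $0<\eps<p/4$. By the definition of $p$, the function $g-\eps t$ has an upper bound $C_\eps$, while $g+\eps t$ has none. So there are points $x$ with $T=t(x)$ arbitrarily large and $g(x)\geq-\eps T$. Choose $y$ at which $g-5\eps|t-T|$ is within $\eps$ of its supremum and is at least $g(x)$. Then
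\[ -\eps T\leq C_\eps+\eps t(y)-5\eps(T-t(y)).\]
For large $T$ this gives $t(y)\geq T/2$, and so $-\log s(y)=g(y)+pt(y)\geq pT/4$. Moreover
\[ g\leq g(y)+\eps+5\eps|t-t(y)|\quad\textup{on $M$}.\]
Letting $\eps\to0$, with $T\to\infty$ fast enough, gives the required points.

\paragraph{The limit is not flat}
Suppose that $\nu\equiv\nu_0\in N$ on $U$. We first check that $\nu_0$ is accessible. A great circle through $\nu_0$ that lies in $D$ is tangent to $N$, in a direction $\xi$ with $\langle B\xi,\xi\rangle\leq0$. If $n\geq4$, let $W$ be spanned by $\nn$ and a hyperplane of $T_{\nu_0}N$ on which $B$ is positive definite. If $n=3$, some great circle tangent to $N$ at $\nu_0$ leaves $D$, because $D$ contains no great $2$-sphere. Let $W$ be spanned by its direction and $\nn$.

Let $f$ be the upper limit of $f_j=(1-\sigma_j)/\gamma_j$. Then $f(o)\geq0$, and the lower bounds on $\sigma_j$ give $f\leq\log\rho$. Where $s$ is small, the zeroth-order term on the left of~\eqref{eq:s} dominates the one on the right. So there, in the rescaled metric,
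\[ \Delta f_j+2\mu\,\partial_\nn f_j\geq-Cs(y_j)\gamma_j|\nabla f_j|^2.\]
The coefficient $\mu$ tends to zero locally uniformly, because $U$ is flat. Hence $f$ is subharmonic, contradicting Proposition~\ref{prop:flat}.

\paragraph{The contradiction}
If $p=0$, then $\sigma$ attains its minimum value $1$ at $o$. The strong maximum principle gives $\sigma\equiv1$, and then~\eqref{eq:super} gives $A\equiv0$. We have just excluded this.

So $p>0$. Let $z$ and $\Phi$ be the functions on $U$ given by Lemma~\ref{lem:boundary}. By~\eqref{eq:peak}, $\Phi\leq C\rho^{-p}\leq C\sigma$. Thus $S=\sup\Phi/\sigma$ is finite. It is positive because $\sigma$ is finite on a dense set.

Given $0<\eps<1$, choose $x\in U$ with $\Phi(x)/\sigma(x)>Se^{-\eps/400}$. Put $\chi=|\pi-\pi(x)|^2/\rho(x)^2$. Since $|A|\leq1/\rho$, we have $\chi\geq1/400$ on the boundary of the intrinsic ball of radius $\rho(x)/10$ about $x$. So the upper semicontinuous function $e^{-\eps\chi}\Phi/\sigma$ attains its maximum over this ball at an interior point $x'$.

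At $x'$ we have $\Phi\geq\frac12S\sigma\geq\frac12S\rho^{-p}$. With Lemma~\ref{lem:boundary}(i), this gives
\[ z\geq c/\rho,\qquad|A|\geq c/\rho,\qquad|\nabla\log\Phi|\leq C/\rho\]
at $x'$, with constants independent of $\eps$. A positive multiple of $e^{-\eps\chi}\Phi$ touches $\sigma$ from below at $x'$. By~\eqref{eq:super} and Lemma~\ref{lem:boundary}(iii), at that point
\[ 0\geq\frac{L(e^{-\eps\chi}\Phi)}{e^{-\eps\chi}\Phi}\geq\frac{L\Phi}{\Phi}-\eps\big(\Delta\chi+2\mu\,\partial_\nn\chi+2\langle\nabla\chi,\nabla\log\Phi\rangle\big)\geq\frac{c'-C'\eps}{\rho^2}.\]
Here $c',C'>0$ do not depend on $\eps$. This is impossible for small $\eps$. \qed

\subsection{Proof of part (c)}

Let $k=n-2\geq5$, and consider the following tube about a great circle:
\[ D=\{(x,y)\in\RR^2\times\RR^{n-1}:|x|^2+|y|^2=1,\ k|y|^2\leq|x|^2\}.\]
Its boundary has principal curvatures $\sqrt k$, with multiplicity $k$, and $-1/\sqrt k$. So the boundary is strictly two-convex. The domain is admissible because $E_{n-2}(B-tI)=-(k+1)\,t\,(\sqrt k-t)^{k-1}$.

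The hypersurface $\{|x|=u(|y|)\}\subset\RR^{n+1}$ is minimal when
\[ \frac{u''}{1+(u')^2}+\frac{ku'}{t}=\frac1u.\]
Take the standard smooth even solution near $t=0$ with $u(0)=1$. It has $u''(0)=1/(k+1)$. Put $v=t/(\sqrt k\,u)$ and $w=\sqrt k\,u'$. If a dot denotes $t\,d/dt$, then
\[ \dot v=v(1-vw)\qquad\textup{and}\qquad\dot w=(k+w^2)(v-w).\]
For small $t>0$, the point $(v,w)$ lies in the open triangle $\{0<w<v,\ w>2v-1\}$. Away from the equilibria $(0,0)$ and $(1,1)$, the vector field points strictly inward along each side:
\begin{align*}
\dot w&=kv>0&&\textup{on $w=0$},\\
\dot v-\dot w&=v(1-v^2)>0&&\textup{on $w=v$},\\
\dot w-2\dot v&=(1-v)(k+1-6v)>0&&\textup{on $w=2v-1$}.
\end{align*}
The last inequality uses $k\geq5$. So the solution stays in the triangle. It therefore exists for all $t>0$, with $0<u'<1/\sqrt k$. The resulting hypersurface is complete, embedded, and not flat. Its normals are proportional to $(x/|x|,-u'y/|y|)$, so they lie in the interior of $D$. \qed

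\section{Discussion}

\subsection{Consequences of Theorem~\ref{thm:main}}

Both sides of a minimal surface in $\Sph^3$ are admissible. This leads to a form of Osserman's theorem in $\RR^4$, with minimal surfaces in place of points.

\begin{corollary}\label{cor:cross}
Let $M$ be a complete non-flat minimal hypersurface in $\RR^4$, and let $\Sigma\subset\RR P^3$ be a closed, connected, two-sided, embedded minimal surface. Then $M$ has normal lines in both components of $\RR P^3\setminus\Sigma$, and hence a normal line in $\Sigma$.
\end{corollary}

\begin{proof}
A closed two-sided surface separates $\RR P^3$. Let $D\subset\Sph^3$ be the preimage of the closure of one side. It is admissible, and $D=-D$. Suppose that it contains a great $2$-sphere. This sphere meets $\partial D$ by Frankel's theorem~\cite{frankel}, so it is a component of $\partial D$ by the strong maximum principle. But the antipodal map exchanges the two sides of a great sphere, which contradicts $D=-D$. So Theorem~\ref{thm:main}(b) applies, and the normals of $M$ do not all lie in $D$. The last claim holds because $M$ is connected.
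\end{proof}

For example, taking Clifford tori shows that $\nu_1^2+\nu_2^2-\nu_3^2-\nu_4^2$ changes sign on $M$, in every orthonormal coordinate system.

Part (b) also has a local form, in which the normals may leave $D$ slightly.

\begin{corollary}
Let $n$ and $D$ be as in Theorem~\ref{thm:main}\textup{(b)}. There are $\eps,C>0$ with the following property. Let $M$ be a minimal hypersurface, not necessarily complete, with $K(M)$ in the $\eps$-neighborhood of $D$. If the closed intrinsic ball of radius $R$ about $y\in M$ is compact, then $|A(y)|\leq C/R$.
\end{corollary}

\begin{proof}
Otherwise there are counterexamples with $\eps=1/j$ and $C=j$. Point picking gives a complete non-flat limit with all its unit normals in $D$, contradicting Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Questions}

\paragraph{Oriented normals}
Our results concern normals of both signs. We need this for~\eqref{eq:transverse}, where both $a$ and $-a$ must be omitted. Osserman's theorem holds for the oriented Gauss map, and we do not know whether part (a) does.
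\begin{question}
Is a complete minimal hypersurface flat if the closure of $\nu(M)$ lies in the interior of an admissible domain?
\end{question}

\paragraph{Zeros of the multiplier}
When $n\geq4$ and $q(B)=0$, the kernel of the quadratic form in Proposition~\ref{prop:lmi} contains non-zero matrices $Y$ with $BY=0$. The hypersurfaces in Lemma~\ref{lem:boundary} may then be cylinders, which we handled only for $n=3$.
\begin{question}
For $4\leq n\leq6$, does Theorem~\ref{thm:main}\textup{(b)} hold for every admissible domain that contains no great $2$-sphere?
\end{question}

\end{document}
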